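# Convex Losses for Weakly Supervised Linear Classification Require Left-Invertible Label Corruption

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks when a multiclass linear classifier can be learned from weak labels by minimizing a convex loss. The weak labels are generated from the true labels by a known transition matrix $T$. If $T$ is left-invertible, loss correction gives a consistent convex loss on the original features. We show that no weaker condition suffices, even if the loss and a feature map of polynomial dimension are designed specifically for $T$. If $T$ is not left-invertible, every consistent convex method for margin $\gamma$ needs $\exp(\Omega(\log^2(1/\gamma)))$ features, although the input dimension is only polynomial in $1/\gamma$. The bound is tight whenever the columns of $T$ are in convex position, which covers all non-ambiguous partial labels. A companion bound for kernels shows that dependence on the conditioning of $T$ is also unavoidable.

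## 1 Introduction

Exact class labels are often expensive, so classifiers are trained on noisy labels (Natarajan et al., 2013) or on sets of candidate labels (Cour et al., 2011). Such weak labels are commonly modeled by a transition matrix $T$, whose $z$th column is the distribution of the weak label given the true class $z$.

The conditions that $T$ must satisfy depend on how the classifier is trained. Mild conditions suffice statistically. For candidate sets, it is enough that no wrong label always accompanies a given true label. Under this non-ambiguity condition, non-convex empirical risk minimization succeeds (Liu & Dietterich, 2014), and so do nonparametric methods (Cabannes et al., 2020).

The general recipes for convex learning of linear classifiers assume more: they correct the loss with a left inverse of $T$ (Natarajan et al., 2013; van Rooyen & Williamson, 2018). Louche & Ralaivola (2015) also invert $T$ in order to learn multiclass linear classifiers with a margin. They expected invertibility to be only a sufficient condition. They left open the problem of finding weaker conditions, or conditions stated through the condition number.

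Existing negative results do not resolve this problem. Long & Servedio (2010) showed that binary label noise defeats convex potential losses, but a loss that is corrected for the noise rate escapes their example. Diakonikolas et al. (2025) proved statistical query lower bounds for matrices in which one column is a convex combination of the others. Their instances carry no margin guarantee, and their condition never holds for non-ambiguous candidate sets. To our knowledge, it has remained open which matrices admit a consistent convex method of polynomial size.

**Our contributions.** We settle this question. We allow any convex loss, any number of model outputs, any rule for decoding the outputs, and any fixed feature map. Table 1 gives the number of features that consistency requires. In particular, polynomially many features suffice if and only if $T$ is left-invertible.

| Columns of $T$ | Number of features |
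|---|---|
| Linearly independent | at most $d$ (known) |
| Dependent and in convex position | $d^{\Theta(\log d)}$ |
| Not in convex position | at least $d^{\Omega(\log d)}$ |

*Table 1. Fixed $T$, input dimension $d$, and margin $d^{-\Theta(1)}$.*

We also prove a lower bound for infinite-dimensional feature maps, in terms of the conditioning of $T$. Our lower bounds are unconditional. They concern convex loss minimization, and we make no claim about unrestricted algorithms.

## 2 Formulation

Section 2.1 fixes the notation, Section 2.2 describes the conditions on weak labels, and Section 2.3 defines the methods under study.

### 2.1 Notations

The Euclidean unit ball of $\mathbb R^d$ is $\mathcal B^d$. All measures are finitely supported. This strengthens the lower bounds, and the proofs of the upper bounds apply to arbitrary distributions. For a signed measure $\mu$, we write $\mu[F]=\int F\,d\mu$ and denote its total variation norm by $\|\mu\|_1$. For a multi-index $\alpha$, we write $\xi^\alpha=\prod_i\xi_i^{\alpha_i}$.

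### 2.2 Weak Labels and Transition Matrices

Let $\mathcal Z=\{1,\dots,k\}$, $k\ge2$, be the set of classes and $\mathcal Y$ a finite set of weak labels. Given an instance $x$ with class $z$, the learner observes a weak label $y$ drawn with probability $T_{yz}$. The $z$th column of $T$ is denoted by $t_z$.

Each of the following conditions implies the next:

- $T$ is left-invertible.
- The columns are in *convex position*: none lies in the convex hull of the others.
- The columns are distinct.

The first implication is strict, as the next examples show.

**Example 1 (Partial labels).** Let each weak label be a set that contains the true class. The ambiguity degree is $\max_{j\ne z}\Pr(j\in y\mid z)$, and $T$ is non-ambiguous if this is less than 1 (Cour et al., 2011). The columns are then in convex position, because $t\mapsto\sum_{y\ni z}t_y$ equals 1 at $t_z$ and is smaller at every other column.

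Now let $k\ge4$ be even and split the classes into two halves. Let $y$ consist of the true class and a uniformly random class from the other half. The ambiguity degree is only $2/k$, but the columns of the two halves have the same sum. Hence $T$ is not left-invertible. The case $k=4$ appears in Yoshida et al. (2021).

**Example 2 (Confusion of neighbors).** Arrange an even number $k\ge4$ of classes on a cycle. Keep the label with probability $1/2$, and move it to each neighbor with probability $1/4$. The columns are in convex position, but $\sum_z(-1)^zt_z=0$.

### 2.3 Convex Learning Schemes

A set of pairs $(x,z)\in\mathcal B^d\times\mathcal Z$ is *$\gamma$-separable* if there are $w_1,\dots,w_k\in\mathcal B^d$ such that every pair in the set satisfies

$$\langle w_z-w_j,x\rangle\ge\gamma\qquad\text{for all }j\ne z .$$

A distribution is $\gamma$-separable if its support is.

**Definition 3.** A *convex scheme of dimension $D$* consists of a feature map $\phi:\mathcal B^d\to\mathbb R^D$, a loss $l:\mathbb R^r\times\mathcal Y\to\mathbb R$ that is convex in its first argument, and a decoder $\operatorname{pred}:\mathbb R^r\to\mathcal Z$. The integer $r$ is arbitrary. For $\Theta\in\mathbb R^{r\times D}$ and $b\in\mathbb R^r$, the risk and the error are

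$$\mathcal R(\Theta,b)=\mathbb E\,l(\Theta\phi(x)+b,y),\qquad \operatorname{err}(\Theta,b)=\Pr[\operatorname{pred}(\Theta\phi(x)+b)\ne z].$$

The scheme is *consistent at margin $\gamma$* if, for every $\gamma$-separable distribution, the error tends to zero along every sequence on which $\mathcal R$ tends to its infimum. The least dimension of a consistent scheme is denoted by $D_T(d,\gamma)$, which is infinite if there is none.

This is realizable consistency in the sense of Long & Servedio (2013), with a free choice of features. The whole scheme may depend on $T$, $d$, and $\gamma$. The loss need not be smooth or bounded from below, and $\phi$ need not be continuous.

## 3 Characterization of Convex Learnability

In this section, we state the main theorem and describe the schemes that attain its upper bounds.

**Theorem 4.** For every transition matrix $T$, there are constants $c,C,\gamma_0>0$ such that the following hold.

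1. If $T$ is left-invertible, then $D_T(d,\gamma)\le d$ for all $d$ and $\gamma$.
2. If $T$ is not left-invertible, then $D_T(d,\gamma)\ge\exp(c\log^2(1/\gamma))$ for all $\gamma\le\gamma_0$ and $d\ge\gamma^{-3}$.
3. If the columns of $T$ are in convex position, then $D_T(d,\gamma)\le(d+1)^{C\log(1/\gamma)}$ for all $d$ and $\gamma\le1/2$.

Table 1 follows, since $D_T(d,\gamma)$ can only increase as $\gamma$ decreases.

Parts 1 and 3 use the same loss and decoder, defined for $v\in\mathbb R^{\mathcal Y}$ by

$$l(v,y)=\log\sum_{z\in\mathcal Z}e^{\langle t_z,v\rangle}-v_y,\qquad \operatorname{pred}(v)\in\operatorname*{arg\,max}_z\,\langle t_z,v\rangle. \tag{1}$$

If $RT=I$, the substitution $v=R^{\mathsf T}u$ turns Eq. (1) into the dual form of the backward-corrected cross entropy (van Rooyen & Williamson, 2018; Yoshida et al., 2021). Part 1 is thus known.

Without a left inverse, the logits $T^{\mathsf T}v$ are confined to a proper subspace, and polynomial features compensate for this restriction. For that step we use the rational approximation method of Newman (1964) and Beigel et al. (1995). It was applied to halfspaces by Klivans et al. (2004) and to multiclass margins by Beygelzimer et al. (2019). Appendix A.1 gives the proof.

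Part 2 is our main result. Together with Example 1, it shows that no positive bound on the ambiguity degree that is independent of $k$ guarantees a consistent convex scheme of polynomial dimension.

## 4 Distributions That Defeat All Convex Losses

Section 4.1 reduces Part 2 of Theorem 4 to a statement about conditional means. Section 4.2 treats polynomial features, and Section 4.3 passes to arbitrary features.

### 4.1 Features Whose Mean Does Not Depend on the Weak Label

**Lemma 5.** Suppose that $\mathbb E[\phi(x)\mid y]=\mathbb E[\phi(x)]$ for every $y$ of positive probability. Then, for every convex loss and all $(\Theta,b)$,

$$\mathcal R\big(0,\ \Theta\,\mathbb E[\phi(x)]+b\big)\le\mathcal R(\Theta,b).$$

This is Jensen's inequality conditional on $y$. If the loss is strictly convex, then every minimizer is constant on the support. The same holds for any convex loss after a weight decay on $\Theta$ is added.

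**Example 6.** Take $k=4$ in Example 1, so that $t_1+t_2=t_3+t_4$. Place class $z$ at $x=(s_z,1)/\sqrt5$ with probability $p_z$, where

$$s=(1,2,-1,-2),\qquad p=(\tfrac13,\tfrac16,\tfrac13,\tfrac16).$$

The scores $s_js_z-s_j^2/2$ are linear in $x$ and are uniquely maximized at $j=z$, so the data are separable. Yet $\sum_zp_zs_zt_z=0$, so Lemma 5 applies to $\phi(x)=x$.

A few additional features repair this example. The next theorem shows that polynomially many features never repair all examples.

**Theorem 7.** Suppose that $T$ has distinct columns and is not left-invertible. There are $c,\gamma_0>0$ with the following property. Let $\gamma\le\gamma_0$ and $d\ge\gamma^{-3}$, and let $\phi:\mathcal B^d\to\mathbb R^D$ be any map with $D\le\exp(c\log^2(1/\gamma))$. Then there is a $\gamma$-separable distribution such that

1. every class has probability at most $3/4$;
2. $\mathbb E[\phi(x)\mid y]=\mathbb E[\phi(x)]$ for every $y$ of positive probability.

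By Lemma 5, every convex loss has a minimizing sequence of constant predictors on this distribution, and each of them has error at least $1/4$. This proves Part 2 of Theorem 4 for distinct columns. If two columns coincide, no scheme is consistent, because a single instance labeled with either class gives the same risk function.

The proof of Theorem 7, in Appendix A.5, generalizes Example 6. Take $a\neq0$ with $Ta=0$, and write $a_z=p_zs_z$ with $p_z>0$. If the class means of $\phi$ have the form $M_0+s_zM_1$, then $T$ erases the term $M_1$. We therefore need separable classes whose feature means lie on a line, at prescribed positions.

### 4.2 Separable Classes with Collinear Moments

Fix $2\le m\le k$ and positions $0=\tau_1<\dots<\tau_m=1$, and put $n=m-1$. For $\xi\in\mathbb R^n$ with nonzero coordinates, let $\operatorname{cl}(\xi)$ be the index of the first negative coordinate, or $m$ if there is none.

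**Lemma 8.** There are constants $Q,C_0>1$, depending only on $\tau$, with the following property. For every integer $J\ge1$, there are probability measures $\mu_1,\dots,\mu_m$ on $\mathbb R^n$ and functions $h_z$ with $|h_z|\le C_0$ such that

1. $\mu_z$ is supported on $\{\xi:\operatorname{cl}(\xi)=z,\ 1\le|\xi_i|\le Q^{2J}\text{ for all }i\}$;
2. $\mu_z[f]=(1-\tau_z)\mu_1[f]+\tau_z\mu_m[f]$ for every polynomial $f$ of degree at most $J$;
3. $\mu_z[h_zf]=f(0)$ for every polynomial $f$ of degree at most $J$.

The proof is in Appendix A.2. It uses discrete log-normal weights, under which each moment is governed by its own scale. This phenomenon goes back to Stieltjes (1894), and geometric scales also drive the lower bounds of Sherstov (2013) for intersections of two halfspaces.

The additional observation needed here concerns signs. On the classes where a monomial has a forced sign, that sign changes at most once as $z$ increases. An affine function of $\tau_z$ can therefore match it.

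### 4.3 From Polynomials to Arbitrary Features

We next encode $\xi$ in the biases of many random bits, which are masked by a random sign vector $\omega$. Dagan & Feldman (2020) used such an encoding of moment-matching distributions for large-margin halfspaces.

**Lemma 9.** There are $c_0,\gamma_0>0$, depending only on $\tau$, such that the following holds for $\gamma\le\gamma_0$ and $d\ge\gamma^{-3}$. There exist a number $0<\delta\le\exp(-c_0\log^2(1/\gamma))$ and a finite set $\mathcal X\subset\mathcal B^d$ with $|\mathcal X|\ge1/\delta$. There also exist sets $\mathcal X_z^\omega\subset\mathcal X$ and distributions $P_z^\omega$ on $\mathcal X$, indexed by $z\le m$ and a finitely valued random variable $\omega$, with these properties:

1. For every $\omega$, the set $\{(x,z):x\in\mathcal X^\omega_z\}$ is $\gamma$-separable, and $P_z^\omega(\mathcal X_z^\omega)\ge1-\delta$.
2. For every map $F$ from $\mathcal X$ to the unit ball of a Hilbert space,
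$$\mathbb E_\omega\big\|P_z^\omega[F]-(1-\tau_z)P_1^\omega[F]-\tau_zP_m^\omega[F]\big\|\le2\delta .$$
3. For every such $F$, with $U$ the uniform distribution on $\mathcal X$,
$$\mathbb E_\omega\sup_{\|q\|\le1}\Big(U[\langle q,F\rangle^2]-C_0P_z^\omega[\langle q,F\rangle^2]\Big)\le(C_0+1)\delta .$$

See Appendix A.3 for the proof. Property 2 makes the class means nearly collinear. This is not enough, because a predictor with huge weights could exploit the residual. Property 3 says that each class inherits the second moments of the whole domain, up to a constant factor and a small error. This leaves room to remove the residual exactly.

**Proposition 10.** There are $c,\gamma_0>0$, depending only on $\tau$, with the following property. Let $\gamma\le\gamma_0$, $d\ge\gamma^{-3}$, and $D\le\exp(c\log^2(1/\gamma))$. Let $\phi:\mathcal B^d\to\mathbb R^D$, and put $\Phi=(1,\phi)$. Then there are nonnegative measures $A_1,\dots,A_m$, not all zero, such that $\{(x,z):A_z(x)>0\}$ is $\gamma$-separable and

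$$A_z[\Phi]=(1-\tau_z)A_1[\Phi]+\tau_zA_m[\Phi]\qquad\text{for all }z\le m. \tag{2}$$

The proof is in Appendix A.4.

The closest earlier result is due to Bun et al. (2019), who proved a quasi-polynomial sign-rank lower bound for intersections of two majorities. For $m=3$, Eq. (2) says that no hyperplane in feature space strictly separates the middle class from the other two, which is essentially their statement. Dependent columns in convex position require $m\ge4$. Failure of Eq. (2) then yields several linear functions, each with a known sign on only one class.

Like Razborov & Sherstov (2010) and Bun et al. (2019), we combine moment matching with the theorem of Forster (2002). Their arguments need a witness that is bounded below on almost the entire domain. Property 3 replaces that requirement, and it controls each function through its values on a single class.

## 5 Kernels and Ill-Conditioned Transition Matrices

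Kernel methods restrict the norm of the predictor instead of the dimension. In this section, we show that they meet the same obstruction, in a form that also applies to nearly singular matrices. Define

$$\sigma(T)=\min\Big\{\|Ta\|_1:\ \|a\|_1=1,\ \textstyle\sum_za_z=0\Big\}.$$

Every vector in the kernel of $T$ has coordinate sum zero, so $\sigma(T)=0$ exactly when $T$ is not left-invertible.

**Theorem 11.** There are $c,\gamma_0>0$, depending only on $k$, with the following property. Let $T$ be any transition matrix, $\gamma\le\gamma_0$, and $d\ge\gamma^{-3}$. Let $\phi$ map $\mathcal B^d$ into the unit ball of a Hilbert space. Then there is a $\gamma$-separable distribution on which every constant predictor has error at least $1/3$, and on which

$$\inf_b\mathcal R(0,b)\le\inf_{\|\Theta\|_{\mathrm{op}}\le B,\ b}\mathcal R(\Theta,b)+GB\Big(2\sigma(T)+e^{-c\log^2(1/\gamma)}\Big)$$

for every $B>0$ and every convex $G$-Lipschitz loss.

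See Appendix A.6 for the proof. Suppose that excess risk at most $\varepsilon$ is to guarantee error below $1/3$. The theorem then forces

$$\frac{GB}{\varepsilon}\ge\frac13\min\Big\{\frac1{\sigma(T)},\ e^{c\log^2(1/\gamma)}\Big\}.$$

The square of $GB/\varepsilon$ is the usual sample and iteration bound for stochastic convex optimization. The factor $1/\sigma(T)$ that loss correction introduces into this ratio is therefore unavoidable until it reaches the quasi-polynomial level.

## 6 Conclusion

We have shown that multiclass linear classifiers with an inverse-polynomial margin admit a consistent convex scheme of polynomial dimension exactly when the transition matrix is left-invertible. For dependent columns in convex position, the required dimension is $d^{\Theta(\log d)}$.

Two questions remain open. We have not determined the exact dimension when the columns are distinct but not in convex position. Our bounds also do not cover non-convex losses, or feature maps learned from the data distribution.

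## Appendix A: Deferred Proofs

### A.1 Theorem 4, Parts 1 and 3

For the loss in Eq. (1),

$$\sum_yT_{yz}\,l(v,y)=\log\sum_je^{\langle t_j-t_z,v\rangle}.$$

The right-hand side is nonnegative, and it is at least $\log2$ if $\operatorname{pred}(v)\ne z$. Hence $\operatorname{err}\le\mathcal R/\log2$, and it suffices to show that $\inf\mathcal R=0$. By scaling, this follows if the model contains a map $v(\cdot)$ such that, on the support,

$$\langle t_z-t_j,v(x)\rangle>0\qquad\text{for all }j\ne z. \tag{3}$$

For Part 1, let $RT=I$ and let $W$ have rows $w_1,\dots,w_k$. Then $v(x)=R^{\mathsf T}Wx$ satisfies $T^{\mathsf T}v(x)=Wx$, which gives Eq. (3) with $\phi(x)=x$.

For Part 3, convex position gives vectors $\nu_i$ with $\langle t_i-t_j,\nu_i\rangle\ge1$ for all $j\ne i$. Let $M=\max_{i,j,z}|\langle t_z-t_j,\nu_i\rangle|$, and fix an integer $e\ge1$ with $kM9^{-e}<2^{-k}$. Put

$$L=\lceil\log_2(2/\gamma)\rceil,\qquad q(u)=\prod_{j=0}^L(u+2^{-j})^{2e}.$$

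Let $u\in[\gamma/2,1]$. Every ratio $|u-2^{-j}|/(u+2^{-j})$ is at most 1. For an index with $2^{-j}\le u\le2^{1-j}$, it is at most $1/3$. Thus $q(-u)\le9^{-e}q(u)$.

Let $\Delta_{ij}=\langle w_i-w_j,x\rangle/2\in[-1,1]$, and define

$$\Pi=\prod_{i<j}\big(q(\Delta_{ij})+q(\Delta_{ji})\big)>0,\qquad r_i=\prod_{j\ne i}\frac{q(\Delta_{ij})}{q(\Delta_{ij})+q(\Delta_{ji})}.$$

Each $\Pi r_i$ is a polynomial in $x$ of degree at most $ek^2(L+1)$. If $z$ is the true class, then $\Delta_{zj}\ge\gamma/2$ for all $j\neq z$. Consequently $r_z\ge2^{-k}$ and $0\le r_i\le9^{-e}$ for $i\ne z$. The map $v=\Pi\sum_ir_i\nu_i$ therefore satisfies

$$\langle t_z-t_j,v\rangle\ge\Pi\,(2^{-k}-kM9^{-e})>0 .$$

Let $\phi$ list all monomials of degree at most $ek^2(L+1)$. Their number is at most $(d+1)^{ek^2(L+1)}$. ∎

### A.2 Lemma 8

Put $c_*=\frac14\min_i(\tau_{i+1}-\tau_i)\le\frac14$. Choose $Q>1$ so large that

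$$\eta:=\Big(1+\frac2{Q-1}\Big)^n-1\le\frac{c_*}6 .$$

Let $\mathcal A=\{0,\dots,J\}^n$. For every $\alpha\in\mathcal A$,

$$\sum_{\beta\in\mathcal A\setminus\{\alpha\}}Q^{-\|\alpha-\beta\|_2^2}\le\eta. \tag{4}$$

Fix a class $z$, and let $\mathcal E_z=\{\epsilon\in\{\pm1\}^n:\operatorname{cl}(\epsilon)=z\}$. For each $\beta\in\mathcal A$ and $\epsilon\in\mathcal E_z$, place mass $Q^{-\|\beta\|_2^2}/|\mathcal E_z|$ at the point $\xi=(\epsilon_iQ^{2\beta_i})_{i\le n}$. Call this measure $\lambda_z$. The normalized moments of a signed density $g(\beta,\epsilon)$ are

$$\mathcal M_\alpha(g):=Q^{-\|\alpha\|_2^2}\lambda_z[g\,\xi^\alpha]=\sum_{\beta\in\mathcal A}Q^{-\|\alpha-\beta\|_2^2}\,\mathbb E_\epsilon[g(\beta,\epsilon)\epsilon^\alpha], \tag{5}$$

where $\epsilon$ is uniform on $\mathcal E_z$.

*Signed interpolation.* We claim that every array $(c_\alpha)_{\alpha\in\mathcal A}$ equals $\mathcal M(g)$ for some $g$ with $\|g\|_\infty\le2\|c\|_\infty$. Take $g(\beta,\epsilon)=b_\beta\epsilon^\beta$. By Eqs. (4) and (5), the linear map $b\mapsto\mathcal M(g)$ has unit diagonal and absolute off-diagonal row sums at most $\eta\le1/2$. Its inverse has $\ell_\infty$ operator norm at most 2, which proves the claim.

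*Target moments.* If all coordinates of $\alpha$ are even, set $c_{z,\alpha}=1$. Otherwise, let $i$ be the last index at which $\alpha$ is odd, and set

$$c_{z,\alpha}=\frac12\Big(\tau_z-\frac{\tau_i+\tau_{i+1}}2\Big).$$

In the latter case, $c_*\le|c_{z,\alpha}|\le1/2$. In both cases, $c_{z,\alpha}$ is an affine function of $\tau_z$.

*A positive solution.* Define $g_0(\beta,\cdot)=1$ if all coordinates of $\beta$ are even. Otherwise, let $i$ be the last index at which $\beta$ is odd.

- If $i<z$, then $\epsilon^\beta=1$ on $\mathcal E_z$ and $c_{z,\beta}>0$. Set $g_0=|c_{z,\beta}|$.
- If $i=z$, then $\epsilon^\beta=-1$ on $\mathcal E_z$ and $c_{z,\beta}<0$. Set $g_0=|c_{z,\beta}|$.
- If $i>z$, then $\epsilon_i$ is unconstrained, so $\mathbb E_\epsilon\epsilon^\beta=0$. Set $g_0=1+c_{z,\beta}\epsilon^\beta$.

In every case, $c_*\le g_0\le3/2$ and $\mathbb E_\epsilon[g_0(\beta,\epsilon)\epsilon^\beta]=c_{z,\beta}$. Eqs. (4) and (5) give $|\mathcal M_\alpha(g_0)-c_{z,\alpha}|\le3\eta/2$. Signed interpolation removes this error with a correction of size at most $3\eta\le c_*/2$. We obtain a density $g\ge c_*/2$ with $\mathcal M_\alpha(g)=c_{z,\alpha}$ for all $\alpha\in\mathcal A$.

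Set $\mu_z=g\lambda_z$. The case $\alpha=0$ shows that it is a probability measure, and Property 1 holds by construction. Property 2 holds because $\mu_z[\xi^\alpha]=Q^{\|\alpha\|_2^2}c_{z,\alpha}$ is affine in $\tau_z$.

Finally, signed interpolation gives $g'$ with $|g'|\le2$, $\mathcal M_0(g')=1$, and $\mathcal M_\alpha(g')=0$ for $\alpha\ne0$. Then $h_z=g'/g$ satisfies Property 3 with $C_0=4/c_*$. ∎

### A.3 Lemma 9

*Construction.* Let $\rho=\sqrt\gamma$. Let $J$ be the largest integer for which $\kappa:=Q^{-2J}/8$ satisfies $\kappa^n\ge\sqrt{n\gamma}$. For small $\gamma$, we have $J\ge1$ and $J=\Theta(\log(1/\gamma))$. Put

$$\delta=\rho^{J+1}=\exp(-\Theta(\log^2(1/\gamma))).$$

Take the measures of Lemma 8 and rescale $\xi$ by $\rho Q^{-2J}$. Properties 2 and 3 of that lemma are preserved, and now $8\rho\kappa\le|\xi_i|\le\rho$ on the supports. Also, $\rho\kappa\ge\gamma$.

Let $N=\lfloor d/n\rfloor$ and $\mathcal X=\{\pm1\}^{n\times N}$. We embed $\mathcal X$ in $\mathcal B^d$ by dividing by $\sqrt{nN}$ and appending zeros. For small $\gamma$, we have $N\ge\gamma^{-3}/(2n)$ and $|\mathcal X|\ge1/\delta$.

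Let $\omega$ be uniform on $\{\pm1\}^{n\times N}$. Given $\xi\in[-\rho,\rho]^n$, let $K_\xi^\omega$ be the law of independent signs $x_{ij}$ with means $\xi_i\omega_{ij}$. For a signed measure $\psi$, put $\psi^\omega=\int K^\omega_\xi\,d\psi(\xi)$. Define

$$P_z^\omega=\mu_z^\omega,\qquad u_i(x)=\frac1N\sum_{j=1}^N\omega_{ij}x_{ij},$$

$$\mathcal X_z^\omega=\{x:\ 4\rho\kappa\le|u_i(x)|\le2\rho\text{ for all }i,\ \operatorname{cl}(u(x))=z\}.$$

*Property 1.* If $\xi$ lies in the support of $\mu_z$ and $|u_i-\xi_i|\le4\rho\kappa$ for all $i$, then $x\in\mathcal X_z^\omega$. By Hoeffding's inequality, this fails with probability at most

$$2n\,e^{-8N\rho^2\kappa^2}\le2n\,e^{-4/(n\gamma)}\le\delta$$

for small $\gamma$.

Consider the scores $S_j=-\kappa^{j-1}u_j$ for $j\le n$ and $S_m=0$, and let $x\in\mathcal X_z^\omega$.

- If $z\le n$, then $S_z\ge4\rho\kappa^z$. Earlier scores are negative, and later scores are at most $2\rho\kappa^z$.
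- If $z=m$, then every other score is at most $-4\rho\kappa^n$.

Thus $S_z$ exceeds the other $m-1$ scores by at least $2\rho\kappa^n\ge2\sqrt n\,\gamma$. Give each class $j>m$ the average of $S_1,\dots,S_m$, which is smaller than $S_z$ by at least $\sqrt n\,\gamma$. Each $S_j/\sqrt n$ is the inner product of the embedded point with a vector of norm at most 1. This proves $\gamma$-separability.

*A Fourier bound.* Suppose that $\psi$ is supported on $[-\rho,\rho]^n$ and annihilates all polynomials of degree at most $J$. Expand $F(x)=\sum_I\hat F(I)\prod_{(i,j)\in I}x_{ij}$ over sets $I$ of coordinates. Then

$$\psi^\omega[F]=\sum_I\hat F(I)\;\psi\Big[\prod_{(i,j)\in I}\xi_i\Big]\prod_{(i,j)\in I}\omega_{ij}.$$

The middle factor vanishes if $|I|\le J$. Otherwise its absolute value is at most $\|\psi\|_1\delta$. By Parseval's identity and $\|F\|\le1$,

$$\mathbb E_\omega\|\psi^\omega[F]\|\le\big(\mathbb E_\omega\|\psi^\omega[F]\|^2\big)^{1/2}\le\|\psi\|_1\,\delta. \tag{6}$$

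*Property 2.* Apply Eq. (6) to $\psi=\mu_z-(1-\tau_z)\mu_1-\tau_z\mu_m$, which has $\|\psi\|_1\le2$.

*Property 3.* Let $\psi$ be $h_z\mu_z$ minus the unit mass at the origin. It annihilates polynomials of degree at most $J$, and $\|\psi\|_1\le C_0+1$. Since $K_0^\omega=U$, every $q$ with $\|q\|\le1$ satisfies

$$
\begin{aligned}
U[\langle q,F\rangle^2]&=(h_z\mu_z)^\omega[\langle q,F\rangle^2]-\big\langle q\otimes q,\ \psi^\omega[F\otimes F]\big\rangle\\
&\le C_0P_z^\omega[\langle q,F\rangle^2]+\|\psi^\omega[F\otimes F]\|.
\end{aligned}
$$

Apply Eq. (6) to $F\otimes F$, which also has norm at most 1. ∎

### A.4 Proposition 10

We use the following theorem of Forster (2002). Let $v_1,\dots,v_L\in\mathbb R^E$ with $L\ge E$, and suppose that any $E$ of these vectors are linearly independent. Then there is an invertible matrix $H$ such that the unit vectors $f_j=Hv_j/\|Hv_j\|$ satisfy $\frac1L\sum_jf_jf_j^{\mathsf T}=I/E$.

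Take the objects of Lemma 9, and put

$$C_1=m(C_0+3),\qquad C_2=C_0(C_1+2m)+C_1 .$$

With $c=c_0/2$ and $\gamma_0$ small enough, we have

$$D+1<\frac1{C_2\delta}\le|\mathcal X|. \tag{7}$$

*General position.* Suppose first that any $D+1$ of the vectors $\Phi(x)$, $x\in\mathcal X$, are linearly independent. Forster's theorem gives $F=H\Phi/\|H\Phi\|$ with

$$U[\langle q,F\rangle^2]=\frac{\|q\|^2}{D+1}\qquad\text{for all }q .$$

The quantities inside the expectations in Properties 2 and 3 of Lemma 9 are nonnegative. Fix $\omega$ for which their total over $z\le m$ is at most $C_1\delta$, and drop $\omega$ from the notation.

In $(\mathbb R^{D+1})^m$, consider the subspace$$\mathcal L=\{(M_0+\tau_zM_1)_{z\le m}:M_0,M_1\in\mathbb R^{D+1}\}.$$

Let $\mathcal K$ be the convex hull of the vectors that have $F(x)$ in block $z$ and zero elsewhere, for $z\le m$ and $x\in\mathcal X_z$. We claim that $\mathcal K\cap\mathcal L\ne\emptyset$.

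Otherwise, some linear functional vanishes on $\mathcal L$ and is positive on $\mathcal K$. That is, there are vectors $q_z$ such that

$$\sum_zq_z=\sum_z\tau_zq_z=0,\qquad g_z(x):=\langle q_z,F(x)\rangle>0\quad\text{for }x\in\mathcal X_z .$$

Normalize them so that $\max_z\|q_z\|=1$. Then $|g_z|\le1$ on $\mathcal X$. The two linear relations and the choice of $\omega$ give

$$\sum_zP_z[g_z]=\sum_z\big\langle q_z,\ P_z[F]-(1-\tau_z)P_1[F]-\tau_zP_m[F]\big\rangle\le C_1\delta .$$

We have $g_z^2\le g_z$ on $\mathcal X_z$ and $g_z^2\le g_z+2$ elsewhere. Since $P_z(\mathcal X_z)\ge1-\delta$, it follows that

$$\sum_zP_z[g_z^2]\le(C_1+2m)\delta .$$

Choose $z$ with $\|q_z\|=1$. Our bound on the quantity in Property 3 yields

$$\frac1{D+1}=U[g_z^2]\le C_0P_z[g_z^2]+C_1\delta\le C_2\delta .$$

This contradicts Eq. (7) and proves the claim.

A point of $\mathcal K\cap\mathcal L$ gives nonnegative measures $B_z$ on $\mathcal X_z$, not all zero, for which $B_z[F]$ is affine in $\tau_z$. Set $A_z(x)=B_z(x)/\|H\Phi(x)\|$. Then $A_z[\Phi]=H^{-1}B_z[F]$, so Eq. (2) holds. Separability follows from Property 1 of Lemma 9.

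*Arbitrary features.* Choose maps $\phi_j\to\phi$ on the finite set $\mathcal X$, each with values in affine general position. Apply the preceding argument to each map, and normalize the resulting measures to have total mass 1. Along a subsequence, the selected $\omega$ is constant and the measures converge. Their limit has total mass 1, is supported on the same sets $\mathcal X_z^\omega$, and satisfies Eq. (2) for $\phi$. ∎

### A.5 Theorem 7

Choose $a\ne0$ with $Ta=0$ and minimal support, and number the classes so that this support is $\{1,\dots,m\}$. The columns are distinct probability vectors, so $m\ge3$. By minimality, $\mathcal C=\operatorname{conv}\{t_1,\dots,t_m\}$ has dimension $m-2$.

Consider the closed sets $\mathcal C_z=\frac34t_z+\frac14\mathcal C$ for $z\le m$. Their total volume is at most

$$m\,4^{-(m-2)}\operatorname{vol}(\mathcal C)<\operatorname{vol}(\mathcal C).$$

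Hence the distributions $p$ on $\{1,\dots,m\}$ with $Tp\notin\bigcup_z\mathcal C_z$ form a nonempty, relatively open subset of the simplex. Choose $p$ in this set such that every $p_z$ is positive and the ratios $s_z=a_z/p_z$ are distinct. This excludes only finitely many proper hyperplane sections.

Renumber the classes so that $s_1<\dots<s_m$, and apply Proposition 10 with $\tau_z=(s_z-s_1)/(s_m-s_1)$. Scale the resulting measures so that $P(x,z)=p_zA_z(x)$ is a probability distribution. It is $\gamma$-separable, and $A_z[\Phi]=M_0+s_zM_1$ for some vectors $M_0,M_1$. For each weak label $y'$,

$$\mathbb E\big[\Phi(x)\mathbf 1\{y=y'\}\big]=\sum_zT_{y'z}\,p_z(M_0+s_zM_1)=(Tp)_{y'}M_0,$$

because $p_zs_z=a_z$ and $Ta=0$.

Summing over $y'$ gives $M_0=\mathbb E[\Phi(x)]$. The first coordinate then shows that $y$ has distribution $Tp$, and the remaining coordinates give $\mathbb E[\phi(x)\mid y]=\mathbb E[\phi(x)]$.

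If some class $z$ had probability at least $3/4$ under $P$, the distribution of $y$ would lie in $\mathcal C_z$. This contradicts the choice of $p$. ∎

### A.6 Theorem 11

Let $a$ attain the minimum that defines $\sigma(T)$. Number its support as $1,\dots,m$, with the negative entries first. Set

$$s_z=\begin{cases}-2+z/k&\text{if }a_z<0,\\ 1+z/k&\text{if }a_z>0,\end{cases}\qquad S=\sum_{z\le m}\frac{a_z}{s_z},\qquad p_z=\frac{a_z}{Ss_z}.$$

The $s_z$ are strictly increasing, $1\le|s_z|\le2$, and $s_m-s_1\ge2$. The positive and the negative entries of $a$ each contribute between $1/4$ and $1/2$ to $S$. Hence $S\ge1/2$ and $p_z\le2/3$ for every $z$.

Apply Lemma 9 with $\tau_z=(s_z-s_1)/(s_m-s_1)$. For fixed $k$, only finitely many vectors $\tau$ arise, so the constants depend only on $k$. Write

$$(1-\tau_z)P_1^\omega[\phi]+\tau_zP_m^\omega[\phi]=M_0+s_zM_1 .$$

Here $M_1=(P_m^\omega[\phi]-P_1^\omega[\phi])/(s_m-s_1)$ has norm at most 1. By Property 2, we can fix $\omega$ such that

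$$\sum_zp_z\big\|P_z^\omega[\phi]-M_0-s_zM_1\big\|\le2\delta .$$

Draw $z$ from $p$, and draw $x$ from $P_z^\omega$ conditioned on $\mathcal X_z^\omega$. This distribution is $\gamma$-separable, and every constant predictor has error at least $1/3$. The conditioning moves each class mean by at most $2\delta$. Therefore,

$$\mathbb E[\phi(x)\mid z]=M_0+s_zM_1+E_z,\qquad \sum_zp_z\|E_z\|\le4\delta .$$

It follows that

$$
\begin{aligned}
\mathbb E_y\big\|\mathbb E[\phi(x)\mid y]-M_0\big\|&=\sum_y\Big\|\sum_zT_{yz}\,p_z(s_zM_1+E_z)\Big\|\\
&\le\frac{\|Ta\|_1}S+4\delta\le2\sigma(T)+4\delta .
\end{aligned}
$$

If $\|\Theta\|_{\mathrm{op}}\le B$, then Jensen's inequality and the Lipschitz condition give

$$\mathcal R(\Theta,b)\ge\mathbb E_y\,l\big(\Theta\,\mathbb E[\phi(x)\mid y]+b,\ y\big)\ge\mathcal R(0,\Theta M_0+b)-GB\,(2\sigma(T)+4\delta).$$

For $c=c_0/2$ and small $\gamma$, we have $4\delta\le e^{-c\log^2(1/\gamma)}$. Taking the infimum over $(\Theta,b)$ completes the proof. ∎
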